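# Projection-Free Adaptive Optimization with Sparse Gradients: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

Adaptive gradient methods owe their coordinate-wise regret bound to a weighted projection, which is often their most expensive step. We determine, up to logarithmic factors, how much of this bound survives when the feasible set is available only through linear optimization. In dimension $n$, with $T$ rounds, $s$-sparse gradients, and $b$ oracle calls per round, the best possible ratio between the regret and the AdaGrad bound is

$$\max\Big\{1,\ \min\big\{(sn/b^2)^{1/4},\ (sT/b^2)^{1/6},\ (T/b)^{1/4}\big\}\Big\}.$$

Hence about $\min\{\sqrt{sn},\sqrt{sT},T\}$ calls per round are necessary and sufficient to recover AdaGrad's guarantee on every convex set. With one call per round and a constant number of nonzero gradient entries, the dimension-free minimax regret is of order $T^{2/3}$ rather than $T^{3/4}$. For $\ell_\infty$-bounded sets and $\ell_1$-bounded gradients, one call per round already gives the minimax regret of projection-based methods.

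## 1. Introduction

Training a model under constraints, on a device with limited resources, requires an optimizer whose steps are cheap. Adaptive methods such as AdaGrad [1, 2], Adam [3], AMSGrad [4], and AdaBound [5] give each coordinate its own learning rate. The theoretical reason for doing so is AdaGrad's guarantee. On a convex set of $\ell_\infty$ diameter $B_\infty$, with gradients of norm at most $G_\infty$, its regret is at most a constant times

$$\mathcal A_T=B_\infty\Big(G_\infty+\sum_{i=1}^n\Big(\sum_{t=1}^T g_{t,i}^2\Big)^{1/2}\Big).\tag{1}$$

This quantity is small when the gradients are sparse, as they are for linear models with sparse features and for matrix completion.

The guarantee requires a weighted projection onto the feasible set in every round. For many sets, linear optimization is much easier than projection. Wang et al. [6] therefore proposed FWAdaBound, which replaces the projection in AdaBound by a Frank-Wolfe step, and stated an $O(T^{3/4})$ regret bound. That is the order of nonadaptive online Frank-Wolfe [7], and it shows no benefit from coordinate-wise learning rates or from sparsity. It leaves open whether linear optimization can deliver (1), and at what cost.

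We answer this question for all dimensions $n$, sparsity levels $s\le n$, horizons $T$, and per-round oracle budgets $b\ge1$. Define

$$\ell_*=\min\Big\{\frac{\sqrt{sn}}{b},\ \Big(\frac{sT}{b^2}\Big)^{1/3},\ \Big(\frac Tb\Big)^{1/2}\Big\},\qquad \rho=\max\{1,\sqrt{\ell_*}\}.\tag{2}$$

Our contributions, stated up to logarithmic factors, are the following.

(i) We design HullAdaGrad, which has regret $\rho\mathcal A_T$ on every compact convex set (Theorem 9). No randomized algorithm improves the factor $\rho$ (Theorem 12).

(ii) In the Euclidean setting with one call per round, the dimension-free minimax regret for $s$-sparse gradients is $\min\{s^{1/6}T^{2/3},T^{3/4}\}$ (Theorem 13). Thus the $T^{3/4}$ barrier holds only for gradients with about $\sqrt T$ or more nonzero entries.

(iii) With one call per round and $\|\mathbf g_t\|_1\le G_1$, HullAdaGrad has regret $B_\infty G_1\sqrt{nT}$ (Theorem 10). For $T\ge n$, this is minimax optimal even when projections are free.

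Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 gives the algorithm and its assumptions. Section 5 proves the upper bounds, Section 6 proves that they are tight, and Section 7 concludes.

## 2. Related Work

The adaptive methods in [1–5] enforce constraints through the operator

$$\Pi_{\mathcal F,H}(\mathbf y)=\arg\min_{\mathbf x\in\mathcal F}\|H^{1/2}(\mathbf x-\mathbf y)\|,\tag{3}$$

where $H$ is built from past gradients. Combettes, Spiegel, and Pokutta [8] approximate (3) by a few Frank-Wolfe steps for smooth finite-sum problems. Jiang et al. [9] and Kovalev [10] avoid it on norm balls matched to the preconditioner. FWAdaBound [6] addresses general sets. However, it moves toward the oracle reply with a different step size in each coordinate, and such a move can leave the set: consider the segment from $(1,0)$ to $(0,1)$. We take our question from [6] but do not use its results.

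Without adaptivity, Hazan and Kale [7] obtained regret $O(T^{3/4})$ with one call per round. Better rates are known for smooth losses [11] and strongly convex sets [12]. Sinha [13], Weibel et al. [14], and Aggarwal [15] recently proved that $T^{3/4}$ is optimal in high dimension. The closest work is [15], which finds the dimension-free rate $\sqrt T\max\{1,(T/b)^{1/4}\}$. This corresponds to the last term in (2). Alternatively, a cutting-plane method [16] computes a projection with about $n$ calls, and spreading these calls over a block of rounds loses a factor $\sqrt{n/b}$. The first two terms in (2) improve on both factors when gradients are sparse.

Several of our ingredients have precedents.

- Following an infeasible iterate by a nearby feasible point is the approach of Garber and Kretzu [17]. The interleaved block schedule is used in [15].
- For $s=1$, the rate in Lemma 4 is a dual form of the $\tilde O(1/k)$ rate of Bullins et al. [18] for Euclidean-Lipschitz functions on the $\ell_1$ ball. We prove the version we need by a center-of-gravity argument; see [19, 20].
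- Lemma 5 uses Maurey's sparsification, as in margin bounds [21].
- Lemma 6 uses the perturbed-leader potential [22, 23], and Lemma 7 is a standard determinant count [24].
- The lower bound adapts the cube-times-simplex construction of [15]. We add a Hadamard rotation, familiar from approximate Carathéodory bounds [25], and unequal coordinate scales.

## 3. Preliminaries

Vectors are written in bold, and $\|\cdot\|$ is the Euclidean norm. We put $\|\mathbf x\|_H^2=\mathbf x^\top H\mathbf x$ and $a_+=\max\{a,0\}$. The support function of a set $Q$ is $h_Q(\mathbf w)=\max_{\mathbf x\in Q}\langle\mathbf w,\mathbf x\rangle$. The map Clip truncates every coordinate to $[-1,1]$. The letters $C$ and $c$ denote positive absolute constants.

Let $\|\mathbf x\|_{(s)}$ be the Euclidean norm of the $s$ entries of $\mathbf x$ that are largest in absolute value. Equivalently, it is the maximum of $\langle\mathbf p,\mathbf x\rangle$ over $s$-sparse unit vectors $\mathbf p$.

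The learner is given a point $\mathbf x_1\in\mathcal F\subset\mathbb R^n$ and a fixed measurable oracle

$$\mathbf v(\mathbf q)\in\arg\max_{\mathbf x\in\mathcal F}\langle\mathbf q,\mathbf x\rangle .$$

In round $t$, it plays $\mathbf x_t$, receives $\mathbf g_t\in\partial f_t(\mathbf x_t)$, and makes at most $b$ sequential oracle calls. The loss $f_t$ may depend on the past and on $\mathbf x_t$. The regret is

$$R(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf u\in\mathcal F}\sum_{t=1}^Tf_t(\mathbf u).$$

Each decision must be a convex combination of $\mathbf x_1$ and earlier replies. These are the only points that the oracle certifies to be feasible; see [13, 15]. Queries are arbitrary, and only oracle calls are counted.

## 4. Algorithm Design and Assumptions

### 4.1. Algorithm Design

Under the assumptions of Section 4.2, translation and scaling let us take $\mathbf x_1=\mathbf 0$ and $B_\infty=G_\infty=1$. Then $\mathcal F\subset[-1,1]^n$. We use this normalization in the algorithm and in the proofs of Section 5.

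The algorithm runs AdaGrad, but projects onto a slightly enlarged hull of random oracle replies instead of onto $\mathcal F$. This hull need not contain the comparator, so a single projection can be harmful. However, the queries are centered at the sum of earlier projection normals, and we show that the total harm is then bounded by a constant. When the normals have moved too far, the algorithm closes the current *phase*. It widens the query distribution in the direction of movement and obtains its next decision from a cutting procedure. The widening limits the number of phases to about $n$.

Fix $\delta\in(0,1)$ and an even block length $\ell$ with $2\le\ell\le2T$. Set

$$k=\frac{b\ell}2,\quad M=\Big\lceil\frac T{2\ell}\Big\rceil,\quad \bar s=\min\{s,k\},$$

$$L=\ln\frac{16nbT^2}{\delta},\quad \Lambda=500L^{5/2},\quad \kappa=\frac1{4\sqrt L}.$$

Note that $M\le T$ and $Mk\le2bT$. For an integer $m\ge1$ and a probability vector $\mathbf p$, define

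$$\epsilon_i(m,\mathbf p)=(m+m^2p_i)^{-1/2},\qquad |\mathbf w|_{m,\mathbf p}=\sum_i\epsilon_i(m,\mathbf p)|w_i|.$$

Pad the sequence with zero losses and divide it into $2M$ blocks of length $\ell$. One copy of Algorithm 1 handles the odd blocks, and another handles the even blocks. An update needs at most $2k=b\ell$ calls. These are made while the other copy plays, so the per-round budget is respected. The last update of each copy is needed only in the analysis. Below, $I_1,\dots,I_M$ are the blocks of one copy.

---

**Algorithm 1: HullAdaGrad (one copy)**

**Initially set:** $\hat{\mathbf x}_1=\mathbf y_1=\mathbf c=\boldsymbol\Delta=\mathbf 0$, $S=n^{-2}I$, $\sigma_{0,i}=1/n$, and an empty list $V$.

**For** $j=1,\dots,M$:

1. Play $\hat{\mathbf x}_j$ throughout $I_j$. Compute
$$\hat{\mathbf g}_j=\sum_{t\in I_j}\mathbf g_t,\qquad \gamma_{j,i}^2=\ell\sum_{t\in I_j}g_{t,i}^2,\qquad \sigma_{j,i}^2=\sigma_{j-1,i}^2+\gamma_{j,i}^2 .$$
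Set $H_j=\operatorname{diag}\{\boldsymbol\sigma_j\}$, $\mathbf p_j=\boldsymbol\sigma_j/\operatorname{tr}H_j$, and $\mathbf y_j'=\mathbf y_j-H_j^{-1}\hat{\mathbf g}_j$.

2. Draw $k$ independent queries from $N(\mathbf c,S)$ and append their replies to $V$. Let $m_j$ be the length of $V$, and set
$$P_j=\operatorname{conv}(V\cup\{\mathbf 0\}),\qquad E_j=\{\mathbf e:|e_i|\le\Lambda\epsilon_i(m_j,\mathbf p_j)\ \text{for all }i\},\qquad Q_j=P_j+E_j.$$

3. Compute $\hat{\mathbf y}_j=\Pi_{Q_j,H_j}(\mathbf y'_j)$ and $\hat{\mathbf w}_j=H_j(\mathbf y_j'-\hat{\mathbf y}_j)$. Let $\theta_j$ be the largest $\theta\in[0,1]$ with $\|\boldsymbol\Delta+\theta\hat{\mathbf w}_j\|_{S^{-1}}\le\kappa$. Set
$$\mathbf w_j=\theta_j\hat{\mathbf w}_j,\qquad \boldsymbol\Delta\leftarrow\boldsymbol\Delta+\mathbf w_j,\qquad \tilde{\mathbf y}_j=\mathbf y'_j-H_j^{-1}\mathbf w_j.$$

4. If $\theta_j=1$ (*ordinary step*), choose $\hat{\mathbf x}_{j+1}\in P_j$ with $\hat{\mathbf y}_j-\hat{\mathbf x}_{j+1}\in E_j$. Set $\mathbf y_{j+1}=\operatorname{Clip}(\hat{\mathbf y}_j)$ and $\eta_j=0$.

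5. If $\theta_j<1$ (*closing step*), compute
$$(\mathbf x,\mathbf y^+,\eta_j)=\operatorname{Cut}\big(H_j^{1/2}\mathcal F,\ H_j^{1/2}\operatorname{Clip}(\tilde{\mathbf y}_j),\ 2\sqrt{\operatorname{tr}H_j}\big).$$
Set $\hat{\mathbf x}_{j+1}=H_j^{-1/2}\mathbf x$ and $\mathbf y_{j+1}=\operatorname{Clip}(H_j^{-1/2}\mathbf y^+)$. Start a new phase with
$$\mathbf c\leftarrow\mathbf c+\boldsymbol\Delta,\qquad S\leftarrow S+\frac{\boldsymbol\Delta\boldsymbol\Delta^\top}{4L},\qquad \boldsymbol\Delta\leftarrow\mathbf 0,\qquad V\leftarrow\emptyset.$$

---

Step 3 concerns an explicitly known polytope and uses no oracle calls. In Step 5, a call for $H_j^{1/2}\mathcal F$ is simulated by one call for $\mathcal F$.

To describe Cut, let $\pi$ be the law of a vector with independent standard logistic coordinates. Call a point *central* for a distribution if every closed halfspace containing it has probability at least $1/3$. For a log-concave density the mean is central, since Grünbaum's inequality gives probability at least $1/e$ [20].

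---

**Algorithm 2:** $\operatorname{Cut}(K,\mathbf y,D)$

**Initially set:** $\lambda=k/(20\sqrt{\bar s})$ and $\Omega_0=\mathbb R^n$.

**For** $a=1,\dots,k$:

1. Let $\mathbf q_a$ be central for $\pi$ conditioned on $\Omega_{a-1}$, with $\mathbf q_1=\mathbf 0$.
2. If $\|\mathbf q_a\|>2\lambda$, set $\mathbf d_a=\mathbf q_a/\|\mathbf q_a\|$. Otherwise call the oracle of $K$ at $\mathbf q_a$, obtain $\mathbf v_a$, and set $\mathbf d_a=(\mathbf v_a-\mathbf y)/D$. If $\mathbf d_a=\mathbf 0$, return $(\mathbf y,\mathbf y,0)$.
3. Set $\Omega_a=\{\mathbf q\in\Omega_{a-1}:\langle\mathbf d_a,\mathbf q-\mathbf q_a\rangle\le0\}$.

Let $\eta$ be the largest of $0$ and the numbers $\langle\mathbf q_a,\mathbf y-\mathbf v_a\rangle/\|\mathbf q_a\|$ over calls with $\mathbf q_a\ne\mathbf 0$. If $\eta=0$, set $\mathbf y^+=\mathbf y$. Otherwise set $\mathbf y^+=\mathbf y-\eta\mathbf q_a/\|\mathbf q_a\|$ for a maximizing $a$. Let $\mathbf x$ minimize $\|\mathbf x-\mathbf y\|_{(s)}$ over the convex hull of the replies.

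**Return** $(\mathbf x,\mathbf y^+,\eta)$.

---

### 4.2. Assumptions

**Assumption 1.** The set $\mathcal F$ is convex and compact, and $\|\mathbf x-\mathbf y\|_\infty\le B_\infty$ for all $\mathbf x,\mathbf y\in\mathcal F$.

**Assumption 2.** Every $f_t$ is convex, and $\|\mathbf g_t\|\le G_\infty$.

**Assumption 3.** Every $\mathbf g_t$ has at most $s$ nonzero entries.

The learner knows $B_\infty$, $G_\infty$, $s$, and $T$, but not the supports of future gradients. Taking $s=n$ removes Assumption 3. The losses need not be smooth, and $\mathcal F$ need not have an interior.

## 5. Convergence Analysis

We use the following form of the $\varepsilon$-net theorem [26]. Suppose a class of halfspaces cuts out at most $\Gamma$ subsets of any $2m$ points, and $\alpha m\ge8$. Draw $m$ independent samples from any distribution. Then

$$\Pr(\text{some member of mass greater than }\alpha\text{ contains no sample})\le2\Gamma\,2^{-\alpha m/2}.\tag{4}$$

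We first analyze Cut. For fixed $s$, its error decays like $1/k$ up to a logarithm, whereas the usual Frank-Wolfe distance bound decays like $1/\sqrt k$.

**Lemma 4.** *Let $K$ be convex and compact, with $\|\mathbf u-\mathbf y\|\le D$ for all $\mathbf u\in K$. The output of Algorithm 2 satisfies*

$$\|\mathbf y^+-\mathbf u\|^2\le\|\mathbf y-\mathbf u\|^2-\eta^2\quad(\mathbf u\in K),\tag{5}$$

$$\|\mathbf x-\mathbf y^+\|_{(s)}\le3\eta+20\big(1+2\ln(2k)\big)\frac{D\sqrt{\bar s}}k.\tag{6}$$

*Proof.* By scaling, take $D=1$. The early return satisfies both claims, so assume it does not occur. If $\eta>0$, the maximizing query has $\langle\mathbf q_a,\mathbf y-\mathbf u\rangle\ge\eta\|\mathbf q_a\|$ for every $\mathbf u\in K$. Expanding the square gives (5).

Put $\mu=\|\mathbf x-\mathbf y\|_{(s)}\le1$ and $\tau=1+2\ln(2k)$. Since $\|\mathbf y^+-\mathbf y\|=\eta$, it suffices to prove $\mu\le2\eta+\tau/\lambda$. Suppose this fails. Then $\lambda>\tau$, and in particular $k>20$.

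By the minimax theorem, there is a convex combination $\mathbf p$ of $s$-sparse unit vectors such that $\langle\mathbf p,\mathbf d_a\rangle\le-\mu$ at every oracle call. It satisfies $\|\mathbf p\|\le1$ and $\|\mathbf p\|_1\le\sqrt s$.

Fix the completed run and draw $\boldsymbol\xi\sim\pi$. A standard logistic variable satisfies $\mathbb Ee^{\theta\xi_i}\le e^{2\theta^2}$ for $|\theta|\le1/2$. Since $\|\mathbf d_a\|\le1$,

$$\Pr(\langle\mathbf d_a,\boldsymbol\xi\rangle>\tau)\le e^{1/2-\tau/2}=\frac1{2k}.$$

With probability at least $1/2$, none of these $k$ events occurs. In that case $\lambda\mathbf p+\boldsymbol\xi\in\Omega_k$. Indeed, at an oracle call,

$$\langle\mathbf d_a,\lambda\mathbf p+\boldsymbol\xi\rangle\le-\lambda\mu+\tau<-2\lambda\eta\le\langle\mathbf d_a,\mathbf q_a\rangle.$$

At any other step, the left side is at most $\lambda+\tau<2\lambda<\langle\mathbf d_a,\mathbf q_a\rangle$.

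Let $\pi'$ be the law of $\lambda\mathbf p+\boldsymbol\xi$, so that $\pi'(\Omega_k)\ge1/2$. The negative logarithm $\phi$ of the logistic density has $|\phi'|\le1$, $\phi''\le1/2$, and $\mathbb E\phi'(\xi_i)=0$. Hence

$$\mathrm{KL}(\pi'\|\pi)=\sum_i\mathbb E\big[\phi(\xi_i+\lambda p_i)-\phi(\xi_i)\big]\le\min\Big\{\lambda\sqrt s,\frac{\lambda^2}4\Big\}\le\frac k{20}.$$

On the other hand, centrality gives $\pi(\Omega_k)\le(2/3)^k$. The data-processing inequality therefore yields

$$\mathrm{KL}(\pi'\|\pi)\ge\pi'(\Omega_k)\ln\frac1{\pi(\Omega_k)}-\ln2\ge\frac k5-\ln2.$$

The two bounds are incompatible for $k>20$. □

The next lemma bounds the part of a distribution that lies beyond the hull of a sample. It is uniform in both the direction and the weights, because both will depend on the sample.

**Lemma 5.** *Let $1\le m\le2bT$, and let $\mathbf v,\mathbf v_1,\dots,\mathbf v_m$ be independent and identically distributed in $[-1,1]^n$. With probability at least $1-e^{-L}$ over $\mathbf v_1,\dots,\mathbf v_m$, every $\mathbf w$ and every probability vector $\mathbf p$ satisfy*

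$$\mathbb E_{\mathbf v}\Big(\langle\mathbf w,\mathbf v\rangle-\max_{a\le m}\langle\mathbf w,\mathbf v_a\rangle\Big)_+\le88L^{5/2}|\mathbf w|_{m,\mathbf p}.\tag{7}$$

*Proof.* For $1\le r\le m$, consider the open halfspaces whose normals have at most $2r$ nonzero entries. By Sauer's lemma, they cut out at most $n^{2r}(2m+1)^{2r+1}\le e^{3rL}$ subsets of $2m$ points. Apply (4) with $\alpha=20rL/m$. The failure probability is at most $e^{-2rL}$, and the sum over $r$ is at most $e^{-L}$. We may thus assume that, for every $r$, each such halfspace that misses the sample has mass at most $20rL/m$.

Fix $\mathbf p$ and $\mathbf w$ with $|\mathbf w|_{m,\mathbf p}=1$. Put $\tau=\max_a\langle\mathbf w,\mathbf v_a\rangle$ and $F=(\langle\mathbf w,\mathbf v\rangle-\tau)_+$.

For a given $r$, at most $r$ coordinates have $p_i>1/r$. Let $\mathbf z$ be the restriction of $\mathbf w$ to the remaining coordinates. There $\epsilon_i\ge\sqrt{r/2}/m$, so $\|\mathbf z\|_1\le m\sqrt{2/r}$. The case $r=1$ shows that, in general,

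$$\|\mathbf w\|_1\le\sqrt2\,m\,|\mathbf w|_{m,\mathbf p}.\tag{8}$$

If $\mathbf z\ne\mathbf 0$, replace it by the average of $r$ independent one-sparse vectors. Each chooses coordinate $i$ with probability $|z_i|/\|\mathbf z\|_1$ and has the value $\|\mathbf z\|_1\operatorname{sign}(z_i)$ there. This turns $\mathbf w$ into a $2r$-sparse vector $\mathbf w'$ with mean $\mathbf w$.

Put $t_r=2m\sqrt L/r$. For any fixed $\mathbf u\in[-1,1]^n$, Hoeffding's inequality gives

$$\Pr\big(|\langle\mathbf w-\mathbf w',\mathbf u\rangle|>t_r\big)\le2e^{-L}\le\frac1{4m}.$$

By a union bound and Markov's inequality, some realization of $\mathbf w'$ has error at most $t_r$ at all $m$ samples, and also at $\mathbf v$ outside an event of probability $1/m$. The halfspace $\{\mathbf u:\langle\mathbf w',\mathbf u\rangle>\tau+t_r\}$ then misses the sample. Therefore

$$\Pr(F>2t_r)\le\frac{20rL}m+\frac1m\le\frac{21rL}m .$$

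By (8), $F\le2\|\mathbf w\|_1\le2t_1$. Integrating the tail gives

$$\mathbb EF\le2t_m+\sum_{r=2}^m2(t_{r-1}-t_r)\frac{21rL}m=4\sqrt L+84L^{3/2}\sum_{r=2}^m\frac1{r-1}\le88L^{5/2}.\qquad\square$$

Conditionally on the history at the start of a phase, $\mathbf c$ and $S$ are fixed. The replies in Step 2 can then be viewed as an initial segment of an infinite independent and identically distributed sequence.

Let $\mathcal G$ be the event that (7) holds for both copies, for every phase, and for the first $m$ terms of its sequence for each $m\in\{k,2k,\dots,Mk\}$. Then

$$\Pr(\mathcal G)\ge1-2M^2e^{-L}\ge1-\delta.$$

We now bound the total harm caused by projecting onto the sets $Q_j$.

**Lemma 6.** *On $\mathcal G$, each copy satisfies*

$$\sum_{j=1}^M\big(\langle\mathbf w_j,\mathbf u\rangle-h_{Q_j}(\mathbf w_j)\big)\le1\qquad\text{for all }\mathbf u\in\mathcal F.$$

*Proof.* Consider a phase with parameters $\mathbf c,S$. Let $\boldsymbol\Delta$ be the sum of all its vectors $\mathbf w_j$, so $\|\boldsymbol\Delta\|_{S^{-1}}\le\kappa$. With the run fixed, introduce independent variables $\mathbf q\sim N(\mathbf c,S)$ and $\beta\sim N(1,1/(4L))$, and define

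$$\bar{\mathbf v}=\mathbb E\big[\beta\,\mathbf v(\mathbf q+\beta\boldsymbol\Delta)\big].$$

We claim that $\bar{\mathbf v}\in Q_j$ for every step $j$ of the phase. Fix $j$ and $\mathbf w$. Let $\tau\le h_{P_j}(\mathbf w)$ be the largest value of $\langle\mathbf w,\cdot\rangle$ on the $m_j$ stored replies, and put $F(\mathbf q)=(\langle\mathbf w,\mathbf v(\mathbf q)\rangle-\tau)_+$.

For a fixed $\beta\in[0,2]$, put $\alpha=\|\beta\boldsymbol\Delta\|_{S^{-1}}\le1/(2\sqrt L)$. Under $N(\mathbf c+\beta\boldsymbol\Delta,S)$, the log-likelihood ratio to $N(\mathbf c,S)$ has law $N(\alpha^2/2,\alpha^2)$. It exceeds $1$ with probability at most $e^{-L}$. Since $0\le F\le2\|\mathbf w\|_1$,

$$\mathbb E_{\mathbf q}F(\mathbf q+\beta\boldsymbol\Delta)\le e\,\mathbb EF(\mathbf q)+2e^{-L}\|\mathbf w\|_1.$$

Also $\Pr(\beta\notin[0,2])\le e^{-2L}$, so the Cauchy-Schwarz inequality gives $\mathbb E[|\beta|\mathbf 1_{\beta\notin[0,2]}]\le\sqrt2e^{-L}$. Using $\mathbb E\beta=1$, followed by (7) and (8), we obtain

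$$\begin{aligned}\langle\mathbf w,\bar{\mathbf v}\rangle-\tau&=\mathbb E\big[\beta\big(\langle\mathbf w,\mathbf v(\mathbf q+\beta\boldsymbol\Delta)\rangle-\tau\big)\big]\\&\le2e\,\mathbb EF(\mathbf q)+7e^{-L}\|\mathbf w\|_1\le\Lambda|\mathbf w|_{m_j,\mathbf p_j}=h_{E_j}(\mathbf w).\end{aligned}$$

This holds for every $\mathbf w$, which proves the claim.

Let $\Psi(\mathbf c,S)=\mathbb E\,h_{\mathcal F}(\mathbf q)$. The vector $\mathbf q+\beta\boldsymbol\Delta$ has law $N(\mathbf c',S')$, where $\mathbf c',S'$ are given by the update in Step 5. Moreover,

$$h_{\mathcal F}(\mathbf q+\beta\boldsymbol\Delta)\le h_{\mathcal F}(\mathbf q)+\beta\langle\boldsymbol\Delta,\mathbf v(\mathbf q+\beta\boldsymbol\Delta)\rangle .$$

Taking expectations and using the claim gives

$$\Psi(\mathbf c',S')-\Psi(\mathbf c,S)\le\langle\boldsymbol\Delta,\bar{\mathbf v}\rangle\le\sum_{j\text{ in the phase}}h_{Q_j}(\mathbf w_j).$$

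Sum over all phases, applying the same update to an unfinished last phase. The initial potential is at most $1$, because $h_{\mathcal F}(\mathbf q)\le\|\mathbf q\|_1$ and initially $\mathbf q\sim N(\mathbf 0,n^{-2}I)$. The final mean is $\sum_j\mathbf w_j$, so the final potential is at least $\langle\sum_j\mathbf w_j,\mathbf u\rangle$. □

Set $\omega_j=1$ at a closing step. At an ordinary step, set $\omega_j=k/m_j$, which is the reciprocal of the position of the step in its phase.

**Lemma 7.** *On every run, $W:=\sum_{j<M}\omega_j\le\min\{T/\ell,\ 513nL^4\}$.*

*Proof.* The first bound follows from $\omega_j\le1$.

For the second, put $\Sigma=\operatorname{tr}H_M$. Then

$$1\le\Sigma\le1+\sqrt\ell\sum_i\Big(\sum_tg_{t,i}^2\Big)^{1/2}\le\min\{\sqrt\ell\,\mathcal A_T,\ 3nT\}.\tag{9}$$

Since $|\hat g_{j,i}|\le\gamma_{j,i}\le\sigma_{j,i}$, we have $\|\mathbf y_j'\|_\infty\le2$. Since $\mathbf 0\in Q_j$,

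$$\|\mathbf w_j\|\le\sqrt\Sigma\,\|\mathbf y'_j-\hat{\mathbf y}_j\|_{H_j}\le\sqrt\Sigma\,\|\mathbf y'_j\|_{H_j}\le2\Sigma.$$

Hence $\sum_j\|\mathbf w_j\|\le6nT^2$, and all eigenvalues of $n^2S$ stay in $[1,e^{4L}]$.

At a closing step, $\|\boldsymbol\Delta\|_{S^{-1}}=\kappa$. Thus $\det S$ is multiplied by $1+1/(64L^2)$, and $\ln\det S$ grows by at least $1/(128L^2)$. There are therefore at most $512nL^3$ closing steps and at most $513nL^3$ phases. Each phase contributes at most $2+\ln T\le L$ to $W$. □

**Lemma 8.** *Let $\mathbf e_j=\hat{\mathbf x}_j-\mathbf y_j$. On $\mathcal G$, each copy satisfies, for all $\mathbf u\in\mathcal F$,*

$$\sum_{j=1}^M\langle\hat{\mathbf g}_j,\mathbf y_j-\mathbf u\rangle\le4\Sigma-\frac12\sum_{j=1}^M\eta_j^2,\tag{10}$$

$$\sum_{j=1}^M\langle\hat{\mathbf g}_j,\mathbf e_j\rangle\le24\Sigma+\frac12\sum_{j=1}^M\eta_j^2+\frac{2\Lambda\Sigma\sqrt{\bar sW}}k.\tag{11}$$

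*In addition, $\|\mathbf e_{j+1}\|_\infty\le\Lambda\sqrt{\omega_j}$.*

*Proof.* Put $\zeta_j=\sum_i\gamma_{j,i}^2/\sigma_{j,i}$. Since $\gamma_{j,i}^2/\sigma_{j,i}\le2(\sigma_{j,i}-\sigma_{j-1,i})$, we have $\sum_j\zeta_j\le2\Sigma$. The gradient step gives

$$\langle\hat{\mathbf g}_j,\mathbf y_j-\mathbf u\rangle\le\tfrac12\|\mathbf y_j-\mathbf u\|_{H_j}^2-\tfrac12\|\mathbf y'_j-\mathbf u\|_{H_j}^2+\tfrac12\zeta_j.\tag{12}$$

Optimality of the projection gives $\langle\mathbf w_j,\hat{\mathbf y}_j\rangle=h_{Q_j}(\mathbf w_j)$. Since $\tilde{\mathbf y}_j=\hat{\mathbf y}_j+(1-\theta_j)H_j^{-1}\hat{\mathbf w}_j$, it follows that $\langle\mathbf w_j,\tilde{\mathbf y}_j\rangle\ge h_{Q_j}(\mathbf w_j)$. Expanding $\mathbf y_j'=\tilde{\mathbf y}_j+H_j^{-1}\mathbf w_j$ now yields

$$\tfrac12\|\tilde{\mathbf y}_j-\mathbf u\|_{H_j}^2\le\tfrac12\|\mathbf y'_j-\mathbf u\|_{H_j}^2+\langle\mathbf w_j,\mathbf u\rangle-h_{Q_j}(\mathbf w_j).\tag{13}$$

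Clipping does not increase the distance to a point of the cube in any coordinate. Together with (5), this gives, for both types of step,

$$\tfrac12\|\mathbf y_{j+1}-\mathbf u\|_{H_j}^2\le\tfrac12\|\tilde{\mathbf y}_j-\mathbf u\|^2_{H_j}-\tfrac12\eta_j^2.\tag{14}$$

Add (12)–(14) and sum over $j$. The diagonal matrices $H_j$ are nondecreasing and $\|\mathbf y_j-\mathbf u\|_\infty\le2$, so the squared distances contribute at most $2\Sigma$. The terms $\zeta_j/2$ contribute at most $\Sigma$. By Lemma 6, the terms involving $\mathbf w_j$ contribute at most $1\le\Sigma$. This proves (10).

Next we show that

$$\|H_j^{1/2}\mathbf e_{j+1}\|_{(s)}\le3\eta_j+\frac{\Lambda\sqrt{\Sigma\bar s\,\omega_j}}k.\tag{15}$$

At a closing step, this follows from (6), since $D\le2\sqrt\Sigma$ and $40(1+2\ln(2k))\le\Lambda$. At an ordinary step, $\mathbf e_{j+1}\in E_j$, so

$$\|H_j^{1/2}\mathbf e_{j+1}\|_{(s)}^2\le\Lambda^2\Sigma\max_{|I|\le s}\sum_{i\in I}\frac{p_{j,i}}{m_j+m_j^2p_{j,i}}\le\Lambda^2\Sigma\min\Big\{\frac s{m_j^2},\frac1{m_j}\Big\}\le\frac{\Lambda^2\Sigma\bar s\,\omega_j}{k^2}.$$

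The bound on $\|\mathbf e_{j+1}\|_\infty$ follows from $\epsilon_i\le m_j^{-1/2}$ at ordinary steps, and from $\|\mathbf e_{j+1}\|_\infty\le2$ at closing steps.

It remains to prove (11). We have $\mathbf e_1=\mathbf 0$. For $j\ge2$, split the coordinates into two groups.

If $\gamma_{j,i}>\sigma_{j-1,i}$, then $\sigma_{j,i}\le\sqrt2\gamma_{j,i}$, and

$$|\hat g_{j,i}e_{j,i}|\le2\gamma_{j,i}\le3\gamma_{j,i}^2/\sigma_{j,i}.$$

These coordinates contribute at most $3\zeta_j$.

On the other coordinates, $\sigma_{j,i}\le2\sigma_{j-1,i}$. Let $\tilde{\mathbf g}_t$ be the restriction of $\mathbf g_t$ to them. It is $s$-sparse, so

$$\langle\tilde{\mathbf g}_t,\mathbf e_j\rangle\le\|\tilde{\mathbf g}_t\|_{H_{j-1}^{-1}}\|H_{j-1}^{1/2}\mathbf e_j\|_{(s)}.$$

The Cauchy-Schwarz inequality gives $\sum_{t\in I_j}\|\tilde{\mathbf g}_t\|_{H_{j-1}^{-1}}\le\sqrt{2\zeta_j}$. Using (15) and $3\eta\sqrt{2\zeta}\le9\zeta+\eta^2/2$, we obtain

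$$\langle\hat{\mathbf g}_j,\mathbf e_j\rangle\le12\zeta_j+\frac{\eta_{j-1}^2}2+\frac{\Lambda\sqrt{2\Sigma\bar s}}k\sqrt{\zeta_j\omega_{j-1}}.$$

Summing and using $\sum_{j\ge2}\sqrt{\zeta_j\omega_{j-1}}\le\sqrt{2\Sigma W}$ proves (11). □

We can now prove the main upper bound.

**Theorem 9.** *Under Assumptions 1–3, HullAdaGrad with $\ell=2\lceil\ell_*\rceil$ always plays feasible points and makes at most $b$ calls per round. Against every adaptive adversary, with probability at least $1-\delta$,*

$$R(T)\le C\,\rho\,\mathcal A_T\,\ln^{9/2}\frac{16nbT^2}\delta .$$

*Proof.* The block length is admissible because $\ell_*\le\sqrt T$. Feasibility and the budget hold by construction.

Since $\ell\ge\ell_*$, at least one of the following holds:

$$sn\le b^2\ell^2,\qquad sT/\ell\le b^2\ell^2,\qquad T/\ell\le b\ell.$$

Each implies $\bar s\min\{n,T/\ell\}\le4k^2$. Lemma 7 therefore gives $\sqrt{\bar sW}/k\le CL^2$.

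On $\mathcal G$, adding (10) and (11) shows that each copy has

$$\sum_j\langle\hat{\mathbf g}_j,\hat{\mathbf x}_j-\mathbf u\rangle\le CL^{9/2}\Sigma\qquad(\mathbf u\in\mathcal F).$$

By (9) and $\ell\le4\rho^2$, we have $\Sigma\le2\rho\mathcal A_T$. Adding the two copies and using convexity of the losses completes the proof. □

**Theorem 10.** *Under Assumptions 1 and 2, run HullAdaGrad with $b=1$, $\ell=2$, and $s=n$. With probability at least $1-\delta$,*

$$R(T)\le CL^{9/2}B_\infty\Big(G_\infty+\Big(n\sum_{t=1}^T\|\mathbf g_t\|_1^2\Big)^{1/2}\Big).$$

*Proof.* Put $Z=\sum_t\|\mathbf g_t\|_1^2$. By (9), $\Sigma\le1+\sqrt{2nZ}$. The last claim of Lemma 8 and Lemma 7 give

$$\sum_j\langle\hat{\mathbf g}_j,\mathbf e_j\rangle\le\Lambda\sum_{j\ge2}\|\hat{\mathbf g}_j\|_1\sqrt{\omega_{j-1}}\le\Lambda\sqrt{2ZW}\le CL^{9/2}\sqrt{nZ}.$$

Add (10) and sum over the two copies. □

**Remark 11.** We always have $R(T)\le B_\infty G_\infty\sqrt n\,T$. Taking $\delta=1/(2nT)$ therefore gives both theorems in expectation as well.

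If $\|\mathbf g_t\|_1\le G_1$, Theorem 10 gives $\tilde O(B_\infty G_1\sqrt{nT})$. For $T\ge n$, no algorithm does better by more than logarithmic factors, even on a known cube. Indeed, giving each coordinate $\lfloor T/n\rfloor$ gradients with independent random signs forces expected regret $\Omega(B_\infty G_1\sqrt{nT})$.

## 6. Lower Bounds

The hard instance has many coordinates with small gradients and a few with large gradients. The first group repeatedly makes old oracle replies useless. The second penalizes any decision built mainly from a small number of new replies.

**Theorem 12.** *Let $n,s,T,b$ be positive integers with $s\le n$. For every randomized learner, there are a set, an oracle, and a loss sequence fixed in advance that satisfy Assumptions 1–3, and a number $\bar{\mathcal A}$, such that $\mathcal A_T\le\bar{\mathcal A}$ on every run and*

$$\mathbb ER(T)\ge\frac{c\,\rho}{\sqrt{\ln(2bT)}}\,\bar{\mathcal A}.$$

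*Proof.* We take $B_\infty=2$, $G_\infty=1$, and $\mathbf x_1=\mathbf 0$. Put $r=\lceil8\ln(2bT)\rceil$.

If $\ell_*<8r$, a constant ratio suffices. Take $\mathcal F=[-1,1]\times\{0\}^{n-1}$, let $f_1$ be the first coordinate, and let all later losses be zero. Then $R(T)=1$ and $\mathcal A_T=4$.

Assume now that $\ell_*\ge8r$. Set

$$\ell=\lfloor\ell_*/8\rfloor,\qquad m=b\ell,\qquad J=\Big\lfloor\min\Big\{\frac n{2r},\frac T\ell\Big\}\Big\rfloor,\qquad T'=J\ell.$$

Choose a power of two $N\in[2m,4m)$, and put $s'=\min\{s,N\}$ and $\gamma=\sqrt{s'/N}$. Since $b\ell_*\le n$ and $\ell\le T$, we have $J\ge1$ and $Jr+N\le n$.

The inequality $\ell\le\ell_*$ implies $m^2\le\min\{s,m\}\min\{n,T/\ell\}$. Since $J\ge\min\{n,T/\ell\}/(4r)$, it follows that

$$s'J\ge\frac{m^2}{4r}.\tag{16}$$

*The set.* Let $U$ be an $N\times N$ Hadamard matrix, and let $\bar{\mathbf p}$ be the uniform probability vector in $\mathbb R^N$. Define

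$$\mathcal F=\big\{(\mathbf z,\mathbf y):\ \mathbf z\in[-1,1]^{Jr},\ \mathbf y=U(\mathbf p-\bar{\mathbf p}),\ \mathbf p\text{ a probability vector}\big\},$$

with any unused coordinates equal to zero. This set contains $\mathbf 0$ and has $\ell_\infty$ diameter $2$. The oracle returns the first maximizing vertex in a fixed order.

*The losses.* Split the coordinates of $\mathbf z$ into groups $Z_1,\dots,Z_J$ of size $r$, and draw independent uniform signs $\chi_i$. Split the first $T'$ rounds into $J$ stages of length $\ell$. In each round of stage $j$, independently choose one of two losses with equal probability:

- $\gamma\chi_iz_i$, where $i$ is uniform in $Z_j$;
- $\|\mathbf y\|_{(s')}$.

All later losses are zero. Both types of loss are convex and have, at every point, an $s$-sparse subgradient of norm at most $1$. We fix such a choice of subgradients. The point $\mathbf u=(-\boldsymbol\chi,\mathbf 0)$ minimizes every loss.

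The choice in round $t$ is independent of $\mathbf x_t=(\mathbf z,\mathbf y)$. Conditionally on the signs and on $\mathbf x_t$, the expected regret of the round is thus

$$\frac\gamma2\Big(1+\frac1r\sum_{i\in Z_j}\chi_iz_i\Big)+\frac12\|\mathbf y\|_{(s')}.\tag{17}$$

Both terms are nonnegative.

*The regret.* Call $\mathbf x_1$ and the replies received before the first loss of stage $j$ *old*. They are independent of the signs in $Z_j$. By Hoeffding's inequality, with probability at least $1-bTe^{-r/8}\ge1/2$, every old point satisfies

$$\frac1r\sum_{i\in Z_j}\chi_iz_i\ge-\frac12.$$

Assume this event. A decision in stage $j$ places some weight $\theta$ on at most $m$ new vertices, and weight $1-\theta$ on old points.

If $\theta\le3/4$, the first term of (17) is at least $\gamma/16$.

If $\theta>3/4$, the vector $\mathbf p$ of the decision has mass at least $3/4$ on some set of $m$ indices. The uniform vector has mass at most $1/2$ there, so $\|\mathbf p-\bar{\mathbf p}\|\ge1/(4\sqrt m)$. Hence

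$$\|\mathbf y\|_{(s')}\ge\sqrt{s'/N}\,\|\mathbf y\|=\sqrt{s'}\,\|\mathbf p-\bar{\mathbf p}\|\ge\gamma/4.$$

In both cases, (17) is at least $\gamma/16$. Therefore $\mathbb ER(T)\ge\gamma T'/32$. By averaging, the same bound holds for some fixed loss sequence.

*The benchmark.* Apply the Cauchy-Schwarz inequality separately to the two groups of coordinates. On every run,

$$\frac{\mathcal A_T}2\le\gamma\sqrt{JrT'}+2\sqrt{NT'}=\gamma T'\Big(\sqrt{\frac r\ell}+\frac{2N}{\sqrt{s'J\ell}}\Big)\le17\gamma T'\sqrt{\frac r\ell},\tag{18}$$

where the last step uses (16) and $N<4m$. Take $\bar{\mathcal A}=34\gamma T'\sqrt{r/\ell}$. Since $\ell\ge\ell_*/16=\rho^2/16$, the theorem follows. □

Put $b_*=\min\{\sqrt{sn},\sqrt{sT},T\}$. By (2), $\rho=1$ for $b\ge b_*$, and $\rho\ge(b_*/b)^{1/4}$ otherwise. Theorems 9 and 12 thus identify $b_*$, up to logarithmic factors, as the number of calls per round needed to replace AdaGrad's projection.

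The same tools settle the Euclidean problem for sparse gradients, with no dependence on the dimension.

**Theorem 13.** *Let $R^*$ be the minimax expected regret with $b$ calls per round, over all dimensions, sets of Euclidean diameter at most $D$, and convex losses with $s$-sparse subgradients of norm at most $G$. Put*

$$\rho_\infty=\max\big\{1,\min\{(sT/b^2)^{1/6},(T/b)^{1/4}\}\big\}.$$

*Then*

$$\frac{c\,\rho_\infty}{\sqrt{\ln(2bT)}}\le\frac{R^*}{GD\sqrt T}\le C\rho_\infty\ln(2bT).$$

*The upper bound is attained by a deterministic algorithm.*

*Proof.* For the upper bound, take $\mathbf x_1=\mathbf 0$ and use two interleaved copies with $\ell=2\lceil\rho_\infty^2\rceil$. Define $k$, $M$, and $\bar s$ as in Section 4.1. As in the proof of Theorem 9, $\bar s(M-1)\le4k^2$.

Put $\alpha=D/(\ell G\sqrt M)$ and start from $\hat{\mathbf x}_1=\mathbf y_1=\mathbf 0$. In each update, project $\mathbf y_j-\alpha\hat{\mathbf g}_j$ onto the ball of radius $D$ about the origin. Apply Cut to $\mathcal F$ and this point, with radius $2D$ and with means as central points. Denote its output by $(\hat{\mathbf x}_{j+1},\mathbf y_{j+1},\eta_j)$.

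By (5) and telescoping,

$$\sum_j\langle\hat{\mathbf g}_j,\mathbf y_j-\mathbf u\rangle\le\frac{D^2}{2\alpha}+\frac{\alpha M\ell^2G^2}2-\sum_j\frac{\eta_j^2}{2\alpha}.$$

By (6) and sparsity, for $j\ge2$,

$$\langle\hat{\mathbf g}_j,\hat{\mathbf x}_j-\mathbf y_j\rangle\le\frac{\eta_{j-1}^2}{2\alpha}+\frac{9\alpha\ell^2G^2}2+C\ell GD\ln(2k)\frac{\sqrt{\bar s}}k .$$

Each copy therefore has regret at most $CGD\ell\sqrt M\ln(2k)$. Since $\ell^2M\le3\ell T$, $\ell\le4\rho_\infty^2$, and $k\le bT$, the upper bound follows.

For the lower bound, let $r$ be as in Theorem 12. If $\rho_\infty^2<8r$, random signs in one dimension give $R^*\ge cGD\sqrt T$, which suffices.

Otherwise, use the instance of Theorem 12 with $n$ so large that $\ell_*=\rho_\infty^2$ and $J=\lfloor T/\ell\rfloor$. Then $T'\ge T/2$. Divide the coordinates of $\mathbf z$ by $\sqrt{Jr}$ and those of $\mathbf y$ by $\sqrt N$. This change of variables preserves sparsity and regret. The new diameter is at most $D_0=3$, and the new gradients have norm at most $G_0=\max\{\gamma\sqrt{Jr},\sqrt N\}$. By (18),

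$$G_0D_0\sqrt T\le C\gamma T'\sqrt{r/\ell}.$$

The expected regret is at least $\gamma T'/32$, and rescaling to $G$ and $D$ completes the proof. □

## 7. Conclusion

We determined, up to logarithmic factors, the worst-case loss in AdaGrad's guarantee when its weighted projection is replaced by linear optimization. The answer depends on the sparsity of the gradients, and about $\min\{\sqrt{sn},\sqrt{sT},T\}$ calls per round remove the loss.

These results concern oracle complexity. HullAdaGrad stores the replies of a phase, solves convex programs over them, and needs central points of log-concave densities, which can be found by sampling [19, 20]. Its computation and storage are therefore much larger than those of a Frank-Wolfe step, and we report no experiments. We do not know whether the same tradeoff can be reached with nearly linear work per call.
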